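# Self-centering of long-step interior point algorithms for linear optimization: sharp bounds and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how unbalanced the complementarity products of long-step interior point algorithms can become. We work in the Ai–Zhang-type framework of E.-Nagy and Varga, for linear programs with $n$ variables and a starting point on the central path. These authors observed that the scaled vector $\mathbf v$ never falls below $1$ under the theoretical step-length, and that it seems bounded independently of $n$ under the greedy step-length.

For the theoretical step-length and every function of their class, we prove that at most $O(\sqrt n)$ coordinates are below $1$ at any iteration, and that this order is attained.

For the greedy step-length, we prove a phase transition in the update parameter $\tau$. It holds under smoothness, monotonicity, concavity and normalization assumptions that cover the transformation functions $t^k$, $k\ge1$. Above an explicit value $\tau^*$, the vector $\mathbf v$ is bounded independently of the problem. Below $\tau^*$, its largest coordinate can reach the maximal order $\sqrt n$. For the classical Newton direction, $\tau^*=1/4$, and for $\tau>1/4$ the worst case of $\|\mathbf v\|_\infty^2$ is exactly $1/(2\sqrt\tau-1)$.

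Finally, we obtain a dimension-free iteration bound when the bounds and costs of a fixed fraction of the variables may be changed.

**Keywords.** Linear programming, Interior point methods, Wide neighborhood, Algebraically equivalent transformation technique

**JEL classification number.** C61

## 1. Introduction.

Long-step interior point algorithms (IPAs) usually control the complementarity products from below only. The algorithm of Kojima et al. [13] needs $O(nL)$ iterations in such a wide neighborhood. Ai and Zhang [2] reached $O(\sqrt nL)$ by giving different step-lengths to the positive and negative parts of the Newton right-hand side. Further search directions come from the algebraically equivalent transformation (AET) technique of Darvay [5], for example with $\varphi(t)=\sqrt t$ [5] or $\varphi(t)=t-\sqrt t$ [6]. E.-Nagy and Varga [9] proved the bound of Ai and Zhang for a whole class of such directions.

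Let $\mathbf v=\sqrt{\mathbf{xs}/(\tau\mu)}$, where $\mu$ is the average product and $\tau$ is the update parameter. The only upper bound on $v_i$ in the analysis of [9] is the trivial one, $\sqrt{n/\tau}$. The experiments in [9, Sections 6 and 7] suggest that the iterates center themselves much better.

- **(O1)** With the theoretical step-length, all coordinates stay close to $1/\sqrt\tau$ and none falls below $1$. A similar behavior was found for complementarity problems [8].
- **(O2)** With the greedy step-length, the largest coordinate seems bounded independently of $n$.

A theoretical study of (O1) was proposed in [9] as future work. Both observations matter for the design of IPAs. If (O1) always held, the positive direction of Ai and Zhang could be omitted. If (O2) always held, the upper bound that symmetric neighborhoods [4, 10] impose on the products would come for free.

This paper examines both observations in the worst case, for linear programming (LP) problems with a central starting point.

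For every admissible direction, (O1) fails on some LP. However, only $O(\sqrt n)$ coordinates can be below $1$ at the same time, and this order is exact (Theorems 3.2 and 3.4). Under a regularity assumption, the upper half of (O1) is true for every LP.

Our main result concerns (O2). For regular directions that satisfy a concavity and a normalization condition, (O2) holds if and only if $\tau$ exceeds an explicit threshold. Below the threshold, the trivial bound is attained up to a constant factor (Theorem 4.5). The threshold is $1/4$ for the identity function, and also for the classical long-step algorithm. For $t^k$, $\sqrt t$ and $t-\sqrt t$, the values of $\tau$ proposed in [9] all lie in the unbounded range.

The estimate behind (O1) also applies to step-lengths that do not depend on $n$. We use it to show that $O(\delta^{-1}L^2)$ Newton steps reduce the duality gap by the factor $e^{-L}$, if the bounds and costs of $\delta n$ variables may be changed (Theorem 6.1).

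Earlier worst-case constructions, such as those of Todd and Ye [17], Deza et al. [7] and Allamigeon et al. [3], concern iteration counts. Our example for (O1) borrows from [7] the use of repeated constraints to steer the central path. The number $1/4$ is known from Monteiro and Wright [15] as a limit on the local rate of Newton-type IPAs without strict complementarity. An LP always has a strictly complementary solution, so our task is to make an LP imitate a degenerate pair for as long as its dimension allows. We prescribe the iterates first and recover the problem afterwards, as in performance estimation [16]. The cancellation scheme that we use is a nonlinear analogue of Hammarling's method for the Lyapunov equation [11]. To the best of our knowledge, no threshold for (O2) was known for any search direction.

Section 2 recalls the framework. Sections 3 and 4 treat the theoretical and the greedy step-length. Section 5 evaluates the results for special functions, Section 6 contains the dimension-free bound, and Section 7 lists open questions.

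### 1.1. Notations.

Vectors are bold, and operations on them are componentwise. The all-one vector is $\mathbf e$. We write $\mathbf a^+=\max\{\mathbf a,\mathbf 0\}$ and $\mathbf a^-=\min\{\mathbf a,\mathbf 0\}$, and $\|\cdot\|$ is the Euclidean norm. A tilde marks a quantity after one step. Unless stated otherwise, implied constants depend only on $p$, $\beta$ and $\tau$, which are defined below. We assume $n\ge2$.

## 2. The theoretical basis of the algorithms.

We consider the LP pair
$$\min\{\mathbf c^T\mathbf x: A\mathbf x=\mathbf b,\ \mathbf x\ge\mathbf 0\},\qquad \max\{\mathbf b^T\mathbf y: A^T\mathbf y+\mathbf s=\mathbf c,\ \mathbf s\ge\mathbf 0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank. For a strictly feasible point, let
$$\mu=\frac{\mathbf x^T\mathbf s}{n},\qquad \nu=\tau\mu,\qquad \mathbf u=\frac{\mathbf{xs}}{\nu},\qquad \mathbf v=\sqrt{\mathbf u}.$$
Thus $\sum_i u_i=n/\tau$. The point is *central* if $\mathbf u=\mathbf e/\tau$.

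A direction is given by a function $p:(\xi,\infty)\to\mathbb R$, where $0\le\xi<1$. An AET function $\varphi$ gives $p(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$. Throughout the paper, the triple $(p,\beta,\tau)$ is fixed independently of $n$ and is *admissible*. This means that it satisfies the following conditions of [9], with constants $0<r\le c$:

- (A1) $p(t)\ge1-t^2$ on $(\xi,1)$.
- (A2) $-c(t-1/t)\le p(t)\le-r(t-1/t)$ on $[1,\infty)$.
- (A3) $0<\beta<2(1-\xi^2)/3$, $0<\tau<1$, and $\kappa:=(1-\tau)r-c\sqrt{\beta\tau}>0$.
- (A4) $1-\sqrt{1-\beta}+\frac1{2(1-\sqrt{\beta\tau})}\le\frac{1-t^2}{p(t)}$ on $[\sqrt{1-3\beta/2},1)$.

The neighborhood $\mathcal W$ consists of the strictly feasible points with $\mathbf v>\xi\mathbf e$ and $\|p(\mathbf v)^+\|\le\beta$. A step of length $\alpha$ adds to the current point the unique solution of
$$A\Delta\mathbf x=\mathbf 0,\qquad A^T\Delta\mathbf y+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\nu\mathbf{vq},\tag{2.1}$$
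where $\mathbf q=\alpha\,p(\mathbf v)^-+p(\mathbf v)^+$. The *theoretical algorithm* uses $\alpha_0=\frac1c\sqrt{\beta\tau/n}$. The *greedy algorithm* uses the largest $\alpha\in[0,1]$ for which the new point is in $\mathcal W$.

We need the following facts from [9].

**Proposition 2.1** ([9, Corollary 3.1, Lemmas 3.4–3.6 and 3.9–3.11]). *Every point of $\mathcal W$ satisfies $\mathbf u\ge(1-\beta)\mathbf e>\mathbf e/3$. For a step of length $\alpha_0$ from such a point, $\|\mathbf q\|^2\le2\beta$, the new point is in $\mathcal W$, and*
$$1-c\alpha_0\le\tilde\mu/\mu\le1-\kappa\alpha_0 .$$

Our results are expressed by the function
$$\rho(u)=-\frac{p(\sqrt u)}{\sqrt u},\qquad u\ge1.$$
It is the relative decrease of a product predicted by a full step. By (A2), $r(1-1/u)\le\rho(u)\le c(1-1/u)$. We call $p$ *regular* if $\rho$ is continuously differentiable and $\rho'>0$ on $[1,\infty)$. We write $\rho_\infty=\lim_{u\to\infty}\rho(u)$ when this limit exists, as it does for regular $p$.

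Let $\mathbf{dx}=\mathbf v\Delta\mathbf x/\mathbf x$ and $\mathbf{ds}=\mathbf v\Delta\mathbf s/\mathbf s$. Then $\mathbf{dx}+\mathbf{ds}=\mathbf q$ and $\mathbf{dx}^T\mathbf{ds}=0$. Since $dx_i\,ds_i\le q_i^2/4$, we have
$$\tilde{\mathbf x}\tilde{\mathbf s}=\nu(\mathbf u+\mathbf{vq}+\mathbf{dx}\,\mathbf{ds})\le\nu\left(\mathbf v+\frac{\mathbf q}2\right)^2,\qquad \frac{\tilde\mu}\mu=1+\frac\tau n\mathbf v^T\mathbf q,\tag{2.2}$$
$$\|(\mathbf{dx}\,\mathbf{ds})^-\|_1=\|(\mathbf{dx}\,\mathbf{ds})^+\|_1\le\|\mathbf q\|^2/4.\tag{2.3}$$

If $v_i\ge1$, then $(v_i+q_i/2)^2=u_i(1-\alpha\rho(u_i)/2)^2$. If the point is in $\mathcal W$ and $v_i<1$, then
$$(v_i+q_i/2)^2\le(1+\beta/2)^2<\min\{2,1/\tau\}.\tag{2.4}$$
Indeed, $\beta<2/3$ gives the bound $2$. For $\tau>1/2$, (A3) gives $\beta<(1-\tau)^2/\tau<(1-\tau)/(2\tau)$, so $(1+\beta/2)^2<1+2\beta<1/\tau$.

## 3. The theoretical algorithm and its analysis.

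### 3.1. Bounds for every problem.

We first show that the total deficit of the products below a suitable level contracts, up to the second-order term.

**Lemma 3.1.** *Let $0<\kappa_1<c$, $0<\alpha\le1/c$, $\lambda=1+\kappa_1/c$ and $\Phi(\mathbf u)=\|(\lambda\mathbf e-\mathbf u)^+\|_1$. Suppose that*
$$\mathbf{vq}\ge-c\alpha(\mathbf u-\mathbf e)\qquad\text{and}\qquad \tilde{\mathbf u}\ge\frac{\mathbf u+\mathbf{vq}+\mathbf{dx}\,\mathbf{ds}}{1-\kappa_1\alpha}.$$
*Then*
$$\Phi(\tilde{\mathbf u})\le\frac{(1-c\alpha)\Phi(\mathbf u)+\|\mathbf q\|^2/4}{1-\kappa_1\alpha}.$$

*Proof.* We have
$$u_i+v_iq_i\ge(1-c\alpha)(u_i-\lambda)+\lambda-\kappa_1\alpha\ge(1-c\alpha)(u_i-\lambda)+\lambda(1-\kappa_1\alpha).$$
Hence $(1-\kappa_1\alpha)(\lambda-\tilde u_i)\le(1-c\alpha)(\lambda-u_i)-dx_i\,ds_i$. Take positive parts, sum over $i$ and apply (2.3). ∎

The next theorem gives the part of (O1) that is always true.

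**Theorem 3.2.** *Let the theoretical algorithm start from a central point of any LP.*

1. *Every iterate has at most $c\sqrt{\beta n}/(2\kappa\tau^{3/2})$ coordinates with $v_i<1$.*
2. *If $p$ is regular, then every iterate satisfies*
$$\|\mathbf u\|_\infty\le\frac1\tau+O\left(\frac1{\sqrt n}\right),\qquad \left\|\mathbf u-\frac{\mathbf e}\tau\right\|_1=O(\sqrt n).$$

*Proof.* 1. We apply Lemma 3.1 with $\kappa_1=\kappa$ and $\alpha=\alpha_0$. Its first assumption follows from (A2) if $v_i\ge1$. If $v_i<1$, it follows from (A1) and $v_i>1/\sqrt3>c\alpha_0$. The second assumption follows from (2.2) and Proposition 2.1, because the new products are positive.

Since $\kappa\le(1-\tau)c$, we have $\lambda\le2-\tau\le1/\tau$, so initially $\Phi=0$. By induction,
$$\Phi\le\frac{\beta}{2\alpha_0(c-\kappa)}\le\frac{\sqrt{\beta n}}{2\tau^{3/2}}.$$
Each coordinate with $v_i<1$ contributes more than $\kappa/c$ to $\Phi$.

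2. We may assume that $n$ is large. Let $M=\|\mathbf u\|_\infty$ and $D=M-1/\tau\ge0$, and suppose inductively that $M\le2/\tau$. Extend $\rho$ by zero on $[0,1)$, and put $\bar\rho=\frac\tau n\sum_iu_i\rho(u_i)\le c$. By (2.2), $\tilde\mu/\mu\ge1-\alpha_0\bar\rho$.

Let $\sigma_0=(1-\tau)\min_{[1,2/\tau]}\rho'$. Then $\rho(M)-\rho(u)\ge\sigma_0(M-u)$ for $0\le u\le M$; for $u<1$ this uses $M-1\ge(1-\tau)M$. Since $u_i>1/3$, it follows that $\rho(M)-\bar\rho\ge\sigma_0\tau D/3$.

For large $n$, the function $u(1-\alpha_0\rho(u)/2)^2$ increases on $[1,2/\tau]$, and (2.4) gives $\tilde u_i\le1/\tau$ whenever $u_i<1$. Therefore
$$\tilde M\le\max\left\{\frac1\tau,\ M\left(1+\frac{c^2\alpha_0^2/4-\alpha_0\sigma_0\tau D/3}{1-\alpha_0\bar\rho}\right)\right\}.$$
Thus $M$ does not increase when $D\ge3c^2\alpha_0/(4\sigma_0\tau)$, and otherwise it increases by $O(\alpha_0^2)$. Hence $D=O(\alpha_0)$ at all times, which also maintains $M\le2/\tau$. Finally, the mean of $\mathbf u$ is $1/\tau$, so $\|\mathbf u-\mathbf e/\tau\|_1\le2nD$. ∎

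### 3.2. Sharpness of the bound.

We now construct an LP in which a dual slack must oscillate. Let $n$ be large, let $1\le\ell\le\sqrt n$ be an integer, and put
$$J=\left\lfloor\sqrt{n/(100\ell)}\right\rfloor,\qquad t_j=j/J\quad(0\le j\le J),\qquad N=n-\ell-J-1\ge n/2.$$
The dual problem maximizes $-n(y_0+y_1+y_2)$ subject to
$$\begin{aligned}
y_0&\ge0&&(N\text{ copies}),\\
y_1-2t_jy_0+t_j^2&\ge0&&(j\text{ even}),\\
y_2-2t_jy_0+t_j^2&\ge0&&(j\text{ odd}),\\
s_*:=y_1-y_2+2/J^2&\ge0&&(\ell\text{ copies}).
\end{aligned}\tag{3.1}$$

Let $X_0$ and $X_*$ be the sums of the primal variables of the first and last groups, and let $x_j$ belong to $t_j$. The primal equations are
$$X_0-2\sum_jt_jx_j=n,\qquad \sum_{j\text{ even}}x_j+X_*=n,\qquad \sum_{j\text{ odd}}x_j-X_*=n.\tag{3.2}$$
Both problems are strictly feasible. We start at the central point with $\mu=1$. Let $W$ be the piecewise linear function on $[0,1]$ that interpolates the values $W(t_j)=(-1)^j$.

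**Lemma 3.3.** *Every iterate of the theoretical algorithm on (3.1) satisfies*
$$\frac{\tau\mu}{30}\le y_0\le\mu,\qquad |\Delta y_0|<\frac{0.3}J,\qquad |J^2s_*-2-W(y_0)|\le0.03.$$

*Proof.* By (3.2), $\sum_jx_j=2n$ and $n\le X_0\le5n$. The products of the first group sum to $y_0X_0\in[N\tau\mu/3,n\mu]$. This gives the first claim, and in particular $y_0\le1$.

In the first group, $ds_i=v_i\Delta y_0/y_0$. Hence $\frac n6(\Delta y_0/y_0)^2\le\|\mathbf q\|^2\le\frac43$. The second claim follows from $J\le\sqrt n/10$.

All products remain at most $1$. Indeed, by (2.2) and (2.4), a product with $v_i\ge1$ does not increase, and any other product becomes at most $\mu\le1$.

Let $\delta_1$ and $\delta_2$ be the smallest slacks of the even and the odd group. In either group, at most two grid points are closer to $y_0$ than $2/J$. The slack of any constraint of the group is at least $(y_0-t_j)^2-J^{-2}$. Since $x_j\le1/s_j$, the primal variables of group $i$ sum to at most
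$$\frac2{\delta_i}+2J^2\sum_{k\ge1}\frac1{4k^2-1}=\frac2{\delta_i}+J^2.$$
Moreover,
$$s_*=\delta_1-\delta_2+\min_{j\text{ odd}}(y_0-t_j)^2-\min_{j\text{ even}}(y_0-t_j)^2+\frac2{J^2}=\delta_1-\delta_2+\frac{2+W(y_0)}{J^2}.$$

The odd variables sum to at least $n$, so $\delta_2\le3/n\le0.03/J^2$. Consequently, $s_*\ge0.97/J^2$ and $X_*\le\ell/s_*\le n/50$. The even variables then sum to at least $0.98n$, so $\delta_1\le3/n$ as well. ∎

Each oscillation of $s_*$ reduces its product, and only the positive direction can restore it.

**Theorem 3.4.** *For every admissible triple there is a constant $c_*>0$ with the following property. For all large $n$ and every integer $1\le\ell\le c_*\sqrt n$, there is an LP with $n$ variables, three equality constraints and a central starting point, on which at least $c_*\sqrt n/\ell$ of the first $O(\sqrt n)$ iterates of the theoretical algorithm have at least $\ell$ coordinates with $v_i<1$.*

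*Proof.* Consider (3.1), and let $K$ be the first index with $\mu_K\le\tau/60$. By Proposition 2.1, $K=O(\sqrt n)$ and $\mu_K\ge\tau/120$. The variable $y_0$ starts at or above $\tau/30$ and is at most $\tau/60$ at time $K$.

For each $t_j\in[\tau/60,\tau/30-1/J]$, take the first iterate with $y_0\le t_j+0.15/J$. By Lemma 3.3, it satisfies $|y_0-t_j|\le0.15/J$. Along these $\Omega(J)$ iterates, $J^2s_*$ is alternately above $2.6$ and below $1.4$, and it never exceeds $3.1$.

Write $h_k=\Delta s_*/s_*$ for step $k$. Then $\sum_{k<K}|h_k|=\Omega(J)$, and the Cauchy–Schwarz inequality gives
$$\sum_{k<K}h_k^2=\Omega(J^2/K)=\Omega(\sqrt n/\ell).$$

By (2.1) and induction, the $\ell$ copies have the same primal value. Let $f=q_i/v_i$ for one of them. Step $k$ multiplies its product by
$$(1+h_k)(1+f-h_k)\le\exp\left(f+f^2/2-h_k^2/2\right).$$
If $v_i\ge1$, then $-1\le f\le0$ and $f+f^2/2\le0$. If $v_i<1$, then $0<f\le\sqrt3\beta$ and $f+f^2/2<2$.

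The product starts at $1$ and is at least $\tau^2/360$ at time $K$. If $Z$ of the first $K$ iterates have $v_i<1$, we obtain
$$2Z\ge\frac12\sum_{k<K}h_k^2-\log\frac{360}{\tau^2}.$$
For a sufficiently small $c_*$ and $\ell\le c_*\sqrt n$, this gives $Z\ge c_*\sqrt n/\ell$. ∎

The choice $\ell=\lfloor c_*\sqrt n\rfloor$ shows that the first part of Theorem 3.2 has the right order. For $\ell=1$, the positive direction is active in a constant fraction of the first $K$ iterations.

## 4. The greedy algorithm and its analysis.

Let $V(n)$ be the supremum of $\|\mathbf v\|_\infty^2$ over all LPs with $n$ variables, all central starting points and all greedy iterates. Clearly $V(n)\le n/\tau$, and (O2) states that $V(n)=O(1)$.

### 4.1. A dimension-free upper bound.

Let $\hat\rho$ be the infimum of $\tau\Lambda(1/\tau)$ over all affine functions $\Lambda$ with $\Lambda(u)\ge u\rho(u)$ on $[1,\infty)$. If $u\rho(u)$ is concave, then $\hat\rho=\rho(1/\tau)$. The next lemma compares the decrease of a large product with the decrease of the average.

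**Lemma 4.1.** *Let $0<\bar\alpha\le1$. Suppose that $\rho_\infty$ exists and $\hat\rho<\rho_\infty-\bar\alpha\rho_\infty^2/4$. There is a constant $C=C(p,\beta,\tau,\bar\alpha)$ such that every step of length $\alpha\in[0,\bar\alpha]$ between points of $\mathcal W$ satisfies $\tilde u_i\le\max\{u_i,C\}$ for all $i$.*

*Proof.* Choose an affine majorant $\Lambda$ and a number $\rho_1$ with
$$\tau\Lambda(1/\tau)<\rho_1<\rho_\infty-\bar\alpha\rho_\infty^2/4.$$
Then $\bar\alpha\rho_1<1$. Both $\Lambda(1)$ and the slope $\Lambda'$ are nonnegative. By (A1), $\sum_i(1-u_i)^+\le\beta\sqrt n$. Hence
$$\sum_{u_i\ge1}u_i\rho(u_i)\le n\Lambda(1/\tau)+\Lambda'\beta\sqrt n.$$
By (2.2), $\tilde\mu/\mu\ge1-\alpha\rho_1$ for all $n$ above some $n_0$. For $n\le n_0$, the bound $\tilde u_i\le n_0/\tau$ suffices.

Choose $U\ge2$ such that $\rho(u)-\bar\alpha\rho(u)^2/4\ge\rho_1$ for $u\ge U$. If $u_i\ge U$, then $(1-\alpha\rho(u_i)/2)^2\le1-\alpha\rho_1$, so $\tilde u_i\le u_i$. If $u_i<U$, then (2.2) and (2.4) give $\tilde u_i\le U(1+c)^2/(1-\bar\alpha\rho_1)$. ∎

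### 4.2. Construction of unbalanced iterates.

The inequality in (2.2) is tight for a coordinate with $dx_i=ds_i$. We want one coordinate to satisfy this equation in many consecutive steps. When $\mathbf u\ge\mathbf e$ and $\alpha=1$, the last equation of (2.1) says that each coordinate, as a sequence in time $k$, satisfies
$$\frac{x_{k+1}}{x_k}+\frac{s_{k+1}}{s_k}=2-\rho\left(\frac{x_ks_k}{\nu_k}\right).\tag{4.1}$$
The following lemma gives a condition under which such sequences come from an LP.

**Lemma 4.2.** *Let $\mathbf x^k,\mathbf s^k$ $(0\le k\le K)$ be positive vectors with $\mathbf x^0\mathbf s^0=\mathbf e$ and $\mathbf s^1\neq\mathbf s^0$, and let $\nu_k=\tau(\mathbf x^k)^T\mathbf s^k/n$. Suppose that $\mathbf x^k\mathbf s^k\ge\nu_k\mathbf e$ for all $k$, that every coordinate satisfies (4.1), and that $(\mathbf x^k)^T\mathbf s^l$ is a function of $k$ plus a function of $l$. Then these vectors are greedy iterates of an LP with at most $K$ equality constraints.*

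*Proof.* The last assumption gives $(\mathbf x^k-\mathbf x^0)^T(\mathbf s^l-\mathbf s^0)=0$ for all $k,l$. Let the rows of $A$ be a basis of the span of the vectors $\mathbf s^l-\mathbf s^0$, and put $\mathbf b=A\mathbf x^0$ and $\mathbf c=\mathbf s^0$. All the points are then feasible and lie in $\mathcal W$. Consecutive differences solve (2.1) with $\alpha=1$, so the greedy algorithm takes these steps. ∎

The main difficulty is the last assumption, which couples all pairs of iterations. The next lemma satisfies it exactly, with a number of variables proportional to the imbalance to be reached. Put
$$\theta=1-\rho(1/\tau),\qquad \sigma=\rho'(1/\tau)/\tau.$$

**Lemma 4.3.** *Suppose that $\rho$ is continuously differentiable near $1/\tau$ and $0<\sigma\le\theta$. For every $\Gamma>1$ there is a constant $C=C(p,\tau,\Gamma)$ with the following property. Let $U\ge1/\tau$ and $n\ge CU$, and assume that*
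$$1-\rho(u)/2\ge\Gamma\sqrt\theta\qquad\text{for all }u\in[1,U].\tag{4.2}$$
*Then there is an LP with $n$ variables and a central starting point on which the greedy algorithm reaches $\|\mathbf u\|_\infty>U$ after at most $1+\log_\Gamma U$ full steps.*

*Proof.* In this proof, constants may also depend on $\Gamma$. We first fix a small $\varepsilon_0>0$ and then a large $C$. The symbol $o(1)$ denotes terms that tend to zero with $\varepsilon_0$, uniformly in $n$, $U$ and time. Let $\omega=1-\sigma/\theta\in[0,1)$.

*Step 1: the coordinates.* All sequences are built forward in time, with $\nu_k$ equal to $\tau$ times the average of the $n$ products at time $k$. Step 5 shows that the construction is well defined.

One *special* coordinate has $x_k=s_k=z_k$, where
$$z_0=1,\qquad z_{k+1}=z_k\left(1-\tfrac12\rho(z_k^2/\nu_k)\right).$$
We stop at the first time $K$ with $z_K^2/\nu_K>U$. All other coordinates are called *ordinary*.

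For a sequence $d=(d_k)$, let $X(d)$ be the solution $x$ of (4.1) with $s_k=1+d_k$ and $x_0s_0=1$. Define
$$\bar x=X(0),\qquad \bar u_k=\frac{\bar x_k}{\nu_k},\qquad \zeta_k=\frac{z_k^2}{\bar x_k},\qquad Y(d)=\frac{X(-d)-X(d)}2 .$$
The numbers $z_k$, $\bar x_k$ and $\zeta_k$ depend only on $\nu_0,\dots,\nu_{k-1}$.

For $0\le j\le K$, *stage $j$* consists of $M_j=\lceil\sqrt{n\zeta_j}\,\rceil$ copies of each of the four pairs
$$(x,s)=(X(\pm d^j),\,1\pm d^j),\qquad (x,s)=(1\pm d^j,\,X(\pm d^j)),$$
where $d^j_k=0$ for $k<j$. The remaining coordinates have $(x,s)=(\bar x,1)$. Before time $j$, the coordinates of stage $j$ also have product $\bar x_k$. Thus $M_j$ can be chosen at time $j$ without affecting any earlier $\nu_k$.

We choose $d^j$, numbers $\lambda_j>0$ and auxiliary sequences $g^j$ so that $g^0=z$, $g^j_k=0$ for $k<j$, and
$$g^j=\sqrt{\frac{M_j}{\lambda_j}}\left(\lambda_jd^j+Y(d^j)\right),\qquad g^{j+1}=\sqrt{\frac{M_j}{\lambda_j}}\left(\lambda_jd^j-Y(d^j)\right).\tag{4.3}$$

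At time $0$ we have $Y_0(d)=d_0/(1-d_0^2)$. We take $d^0_0=(4M_0+1)^{-1/2}$ and $\lambda_0=1+1/(4M_0)$. This gives $g^0_0=1$ and $g^1_0=0$.

At time $k\ge1$, put $\lambda_k=\bar x_{k-1}$. By (4.1), $Y_k(d)$ is an affine function of $d_k$ with positive slope, once the earlier entries are fixed. For $j=0,\dots,k$ in turn, the first equation of (4.3) therefore determines $d^j_k$, and the second determines $g^{j+1}_k$. For $j=k$ we have $Y_k(d^k)=\bar x_{k-1}d^k_k$. Hence $g^{k+1}_k=0$, as required.

*Step 2: orthogonality.* Up to a function of $k$ plus a function of $l$, the contribution of stage $j$ to $(\mathbf x^k)^T\mathbf s^l$ is
$$-2M_j\left(Y_k(d^j)d^j_l+d^j_kY_l(d^j)\right)=g^{j+1}_kg^{j+1}_l-g^j_kg^j_l.$$
The special coordinate contributes $g^0_kg^0_l$, and the remaining coordinates contribute a function of $k$. The sum telescopes to $g^{K+1}_kg^{K+1}_l$, which vanishes for $k,l\le K$. This is the last assumption of Lemma 4.2.

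It remains to keep the ordinary coordinates under control. Let $(H_k)$ be the following statement: the construction is defined up to time $k$, all primal and dual values are positive, and
$$|d^j_l|\le\varepsilon_0,\qquad \zeta_l\le\varepsilon_0n\qquad\text{for all }j\text{ and all }l\le k.$$
For large $C$, the statement $(H_0)$ holds.

*Step 3: ordinary coordinates stay nearly central.* Assume $(H_k)$. Let $E_l$ be the maximum of $|\log(w_l/\bar x_l)|$ over the ordinary products $w_l=x_ls_l$. Then $E_0=0$. Since $1/n$ and $\zeta_l/n$ are at most $\varepsilon_0$, we have $|\log(\mu_l/\bar x_l)|\le E_l+O(\varepsilon_0)$. Consequently,
$$|\log(\tau u)|\le2E_l+O(\varepsilon_0)\tag{4.4}$$
for $u=\bar u_l$ and for every ordinary $u=w_l/\nu_l$.

While these values are near $1/\tau$, equation (4.1) gives, for $l<k$,
$$\log w_{l+1}=\log w_l+\log(1-\rho(w_l/\nu_l))+O(\varepsilon_0).$$
The same equation holds for $\bar x_l$ without the error term. The main term on the right, as a function of $\log w_l$, has derivative $\omega$ at $w_l/\nu_l=1/\tau$. In a fixed neighborhood of this point we thus have
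$$E_{l+1}\le\frac{1+\omega}2E_l+O(\varepsilon_0).$$
For small $\varepsilon_0$, induction with (4.4) shows that this neighborhood is never left. Therefore, for $l\le k$,
$$\tau\bar u_l=1+O(\varepsilon_0),\qquad \frac{w_l}{\mu_l}=1+O(\varepsilon_0),\qquad \frac{X_l(\pm d^j)}{\bar x_l}=1+O(\varepsilon_0).\tag{4.5}$$

*Step 4: an energy inequality.* Let $k\ge1$. Assume $(H_{k-1})$, and assume that the construction has not stopped by time $k-1$. By (4.2) and (4.5), the sequences $z$ and $\bar x$ are positive and decreasing up to time $k$, and
$$\Gamma\le\frac{\zeta_{l+1}}{\zeta_l}=\frac{(1-\rho(z_l^2/\nu_l)/2)^2}{1-\rho(\bar u_l)}\le\frac2\theta\qquad(l<k).\tag{4.6}$$

On sequences indexed by $0,\dots,k$, define $\langle f,h\rangle_\pi=\sum_l\pi_lf_lh_l$, where
$$\pi_0=\frac1{\theta^2(1-\omega^2)},\qquad \pi_l=\zeta_l^{-1/2}\quad(l\ge1).$$
The weights are nonincreasing, so delaying a sequence by one time step does not increase its norm. Fix a stage, and write $d=d^j$ and $\hat Y_l=Y_l(d)/\bar x_l$. We claim that
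$$\langle d,\hat Y\rangle_\pi\ge0.\tag{4.7}$$

By (4.1), the ratios $\chi_l=X_l(\pm d)/\bar x_l$ satisfy
$$(1-\rho(\bar u_l))\,\chi_{l+1}=F_l(\chi_l,\pm d_l)\mp\frac{\chi_l\,d_{l+1}}{1\pm d_l},$$
where
$$F_l(\chi,t)=\chi\left(2-\rho(\bar u_l\chi(1+t))-\frac1{1+t}\right).$$
Within distance $O(\varepsilon_0)$ of $(1,0)$, the two partial derivatives of $F_l$ are $\theta-\sigma+o(1)$ and $1-\sigma+o(1)$. We subtract the equations for the two signs and use the mean value theorem. This gives $\hat Y_0=(1+o(1))d_0$ and, for $l<k$,
$$\hat Y_{l+1}=\omega\hat Y_l+\frac{d_{l+1}-(1-\sigma)d_l}\theta+o(1)\left(|\hat Y_l|+|d_l|+|d_{l+1}|\right).\tag{4.8}$$
No bound on $d_k$ is needed here, because the recursion is affine in $d_{l+1}$.

Let $Td$ be the solution of this recursion without the error terms. Then $(Td)_0=d_0$ and, for $l\ge1$,
$$(Td)_l=\frac{d_l}\theta-\frac{1-\theta}\theta\left(\sum_{i=1}^{l-1}(1-\omega)\omega^{i-1}d_{l-i}+\omega^{l-1}d_0\right),$$
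with the convention $0^0=1$. Let $d'=(0,d_1,\dots,d_k)$. The coefficients $(1-\omega)\omega^{i-1}$ are nonnegative and sum to at most $1$. The delay property and the Cauchy–Schwarz inequality yield
$$\langle d,Td\rangle_\pi\ge\pi_0d_0^2+\|d'\|_\pi^2-\sqrt{\pi_0}\,|d_0|\,\|d'\|_\pi\ge\tfrac12\|d\|_\pi^2.$$

Applying the delay property to the two recursions, we also get $\|Td\|_\pi=O(\|d\|_\pi)$ and
$$(1-\omega)\|\hat Y-Td\|_\pi\le o(1)\left(\|\hat Y\|_\pi+\|d\|_\pi\right).$$
Hence $\|\hat Y-Td\|_\pi\le o(1)\|d\|_\pi$, and (4.7) follows for small $\varepsilon_0$.

*Step 5: closing the induction.* We keep the assumptions of Step 4. Since $\bar u_{k-1}\ge1$, we have $\zeta_{k-1}\le U$. Then (4.6) gives
$$\zeta_k\le\frac{2n}{C\theta},\qquad \sum_{l\le k}\sqrt{\zeta_l}=O(\sqrt{\zeta_k}).$$
For large $C$, it follows that $\zeta_k\le\varepsilon_0n$ and $1+4\sum_{j\le k}M_j=O(\sqrt{n\zeta_k})<n$. So there are enough coordinates for all stages.

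Let $\mathcal E(g)=\sum_{l\le k}\pi_lg_l^2/\bar x_l$. By (4.3) and (4.7),
$$\mathcal E(g^j)-\mathcal E(g^{j+1})=4M_j\left\langle d^j,Y(d^j)/\bar x\right\rangle_\pi\ge0.$$
Thus every $\mathcal E(g^j)$ is at most
$$\mathcal E(z)=\pi_0+\sum_{l=1}^k\sqrt{\zeta_l}=O(\sqrt{\zeta_k}).$$
Adding the two equations of (4.3) gives $2\sqrt{M_j\lambda_j}\,d^j=g^j+g^{j+1}$. Therefore
$$M_j\lambda_j\,\frac{\pi_k(d^j_k)^2}{\bar x_k}\le\mathcal E(z).$$
For $j\le k$, the monotonicity of $z$ and $\bar x$ and the inequality $\lambda_j\ge\bar x_j$ give
$$\frac{\bar x_k}{\pi_k}=z_k\sqrt{\bar x_k}\le z_j\sqrt{\bar x_j}=\bar x_j\sqrt{\zeta_j}\le\frac{\lambda_jM_j}{\sqrt n}.$$
Consequently, for large $C$,
$$(d^j_k)^2\le\frac{\mathcal E(z)}{\sqrt n}=O\left(\sqrt{\zeta_k/n}\right)\le\varepsilon_0^2.$$
By (4.1), $X_k(\pm d^j)=(\theta+O(\varepsilon_0))X_{k-1}(\pm d^j)>0$. This proves $(H_k)$.

Before the stopping time, $\Gamma^k\le\zeta_k\le U$. Hence $1\le K\le1+\log_\Gamma U$. By (4.5) and $\zeta_k\ge1$, all products are at least $(1-O(\varepsilon_0))\mu_k\ge\nu_k$ for $k\le K$. Lemma 4.2 completes the proof. ∎

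If a full step would remove the whole duality gap, a single iteration is enough.

**Lemma 4.4.** *If $p$ is continuous and $\rho(1/\tau)\ge1$, then $V(n)\ge n/\tau-(n-1)$.*

*Proof.* Let $\delta>0$ satisfy $(n-1)\delta(1+\delta)=1/4$, and put $\mathbf a=(1/2,-\delta,\dots,-\delta)^T$. Take $A=\mathbf a^T$, $\mathbf b=A\mathbf e$, $\mathbf c=\mathbf e$, and start from $\mathbf x=\mathbf s=\mathbf e$.

Since $\mathbf a^T(\mathbf e-\mathbf a)=0$, the step is $\Delta\mathbf s=-h\mathbf a$, $\Delta\mathbf x=-h(\mathbf e-\mathbf a)$, where $h=\alpha\rho(1/\tau)$. Thus $\tilde\mu=1-h$, the first product is $(1-h/2)^2$, and
$$\tau\tilde u_i=1-\frac{h^2}{4(n-1)(1-h)}\qquad(i\ge2).$$
This expression decreases from $1$ to $-\infty$ on $[0,1)$. The step at which $\tilde u_i=1$ has $\alpha<1$ and ends in $\mathcal W$. The greedy step exists by continuity and is at least this long. It therefore gives $\tilde u_i\le1$ for $i\ge2$, and so $\tilde u_1\ge n/\tau-(n-1)$. ∎

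### 4.3. The phase transition.

For concave $u\rho(u)$, the upper and lower bounds meet at a single value of $\tau$.

**Theorem 4.5.** *Let $(p,\beta,\tau)$ be admissible. Suppose that $p$ is regular, and that $u\rho(u)$ is concave and at most $u-1$ on $[1,\infty)$. Let $\tau^*\in(0,1)$ be the unique solution of*
$$\rho(1/\tau^*)=\rho_\infty-\rho_\infty^2/4.$$

1. *If $\tau>\tau^*$, then $V(n)=O(1)$.*
2. *If $\tau=\tau^*$, then $V(n)\to\infty$.*
3. *If $\tau<\tau^*$, then $V(n)=\Theta(n)$. This order is reached within $O(\log n)$ iterations, on an LP with $O(\log n)$ equality constraints.*

*Proof.* The function $\rho$ increases strictly from $0$ to $\rho_\infty\le1$, so $\tau^*$ is well defined. By concavity, $\hat\rho=\rho(1/\tau)$. The first claim is therefore Lemma 4.1 with $\bar\alpha=1$.

The derivative of $u\rho(u)$ is at most $1$ at $u=1$, and hence everywhere. At $u=1/\tau$ this says $\sigma\le\theta$, and regularity gives $\sigma>0$. Moreover, $\tau\le\tau^*$ is equivalent to $\sqrt\theta\le1-\rho_\infty/2$, with equality exactly at $\tau^*$.

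If $\tau=\tau^*$, fix any $U\ge1/\tau$ and apply Lemma 4.3 with $\Gamma=(1-\rho(U)/2)/\sqrt\theta>1$. It gives $V(n)>U$ for all large $n$.

If $\tau<\tau^*$, then (4.2) holds for every $U$ with the same constant $\Gamma=(1-\rho_\infty/2)/\sqrt\theta>1$. For large $n$ we may take $U=n/C$. The number of constraints is bounded by Lemma 4.2. ∎

## 5. Thresholds for special functions.

Table 1 applies the results to the most common transformation functions. All of them give regular functions $p$, so both parts of Theorem 3.2 hold for them.

| $\varphi(t)$ | $\rho(u)$ | $V(n)=\Theta(n)$ if | $V(n)=O(1)$ if | $\tau$ in [9, Table 1] |
|---|---|---|---|---|
| $t$ | $1-1/u$ | $\tau<1/4$ | $\tau>1/4$ | $1/8$ |
| $t^k$, $k\ge1$ | $(1-u^{-k})/k$ | $\tau<(4k)^{-1/k}$ | $\tau>(4k)^{-1/k}$ | $1/(8k)$ |
| $t-\sqrt t$ | $1-1/(2\sqrt u-1)$ | $\tau<4/25$ | $\tau>1/4$ | $1/8$ |
| $\sqrt t$ | $2(1-1/\sqrt u)$ | $\tau\le1/4$ | $\tau>1/2$ | $1/4$ |

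TABLE 1. *The worst case of $\|\mathbf v\|_\infty^2$ for the greedy algorithm.*

The first two rows follow from Theorem 4.5. In the last two rows, $u\rho(u)$ is not concave, and our results leave a gap. The upper bounds come from Lemma 4.1 with the majorants $u-1$ and $2(u-1)$, respectively.

For $t-\sqrt t$, put $t_0=1/\sqrt\tau$. Then $\sigma=t_0/(2t_0-1)^2\le1/(2t_0-1)=\theta$. Lemma 4.3 applies for every $U$ with $\Gamma=1/(2\sqrt\theta)$ as soon as $\theta<1/4$, that is, $\tau<4/25$. For $\sqrt t$, the lower bound is Lemma 4.4.

For the identity function, the optimal constant can also be determined.

**Corollary 5.1.** *If $\varphi(t)=t$ and $\tau>1/4$, then $\sup_nV(n)=1/(2\sqrt\tau-1)$.*

*Proof.* Let $U^*=1/(2\sqrt\tau-1)>1/\tau$, so that $\rho(U^*)=2(1-\sqrt\tau)$. Here $\mathbf{vq}\ge\alpha(\mathbf e-\mathbf u)$. By (2.2) and the convexity of the square,
$$\tilde\mu/\mu\ge1-\alpha(1-\tau)\ge(1-\alpha\rho(U^*)/2)^2.$$
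On $[1,\infty)$, both $\rho(u)$ and $u(1-\alpha\rho(u)/2)^2$ increase. Hence $u_i\ge1$ implies $\tilde u_i\le\max\{u_i,U^*\}$.

If $u_i<1$, then
$$\tau\tilde u_i\le\frac{(v_i+1/v_i)^2}4=1+\frac{p(v_i)^2}4\le1+\frac{\beta^2}4.$$
By (A3), $\beta^2<\beta<(1-\tau)^2/\tau\le4(1-\sqrt\tau)^2/(2\sqrt\tau-1)$. This gives $1+\beta^2/4\le\tau U^*$. Thus $V(n)\le U^*$.

Conversely, $\sigma=\theta=\tau$, and (4.2) holds with some $\Gamma>1$ for every $U\in[1/\tau,U^*)$. Lemma 4.3 shows that every such $U$ is exceeded. ∎

The threshold does not depend on the splitting of Ai and Zhang. Consider the classical long-step algorithm [13] with a fixed centering parameter $\tau\in(0,1)$. It uses $\mathbf q=\alpha(\mathbf v^{-1}-\mathbf v)$, with the largest $\alpha\in[0,1]$ for which the new point is strictly feasible and satisfies $\mathbf{xs}\ge\gamma\mu\mathbf e$. Here $\gamma\in(0,1)$ is fixed.

**Corollary 5.2.** *For the classical long-step algorithm, the ratios $x_is_i/\mu$ are bounded uniformly over all LPs, central starting points and iterations if and only if $\tau>1/4$. For $\tau<1/4$, they can reach order $n$. The constants may depend on $\tau$ and $\gamma$.*

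*Proof.* We have $\tilde\mu/\mu=1-\alpha(1-\tau)$. For $\tau>1/4$, the previous proof gives $\tilde u_i\le\max\{u_i,U^*\}$ when $u_i\ge1$. When $\gamma/\tau\le u_i<1$, the value $\tilde u_i\le(v_i+1/v_i)^2/(4\tau)$ is bounded.

For $\tau\le1/4$, take the iterates of Lemma 4.3 with $\varepsilon_0$ small enough that all products are at least $\gamma\mu$. They satisfy $\mathbf u\ge\mathbf e$ and use full steps. Hence they are also the iterates of the classical algorithm. ∎

## 6. A dimension-free iteration bound with shifts.

Lemma 3.1 does not require a step-length of order $1/\sqrt n$. We may therefore take longer steps and reset the few coordinates that leave the neighborhood, at the price of changing the problem in those coordinates.

Perturbing a problem to allow longer steps is an idea used by Mądry [14] for flows. Points that satisfy most constraints are studied by Abdalla et al. [1]. Jiang et al. [12] also exploit the $\ell_1$ stability of long steps, and they recenter the unchanged problem by a non-Newton method.

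In this section, $\nu$ follows a fixed schedule, and $\mathbf u=\mathbf{xs}/\nu$ as before.

---

**Algorithm 6.1** Long steps with shifts

**Input:** a central point $(\mathbf x,\mathbf y,\mathbf s)$, a fraction $\delta\in(0,1)$, a number $L\ge1$

$\kappa_1:=r(1-\tau)/2$, $\ \lambda:=1+\kappa_1/c$, $\ \alpha:=\kappa_1^2\tau\delta/(c^3L)$, $\ \nu:=\tau\mu$

**repeat** $\lceil L/(\kappa_1\alpha)\rceil$ **times**

1. Add the solution of (2.1) with $\mathbf q=\alpha p(\mathbf v)$ to $(\mathbf x,\mathbf y,\mathbf s)$.
2. Set $\nu:=(1-\kappa_1\alpha)\nu$.
3. For each $i$ with $x_is_i<\nu$: if $x_i>0$, set $s_i:=\lambda\nu/x_i$; otherwise set $x_i:=\lambda\nu/s_i$.

---

Let $\mathbf x^\circ$ and $\mathbf s^\circ$ be the accumulated changes made in step 3.

**Theorem 6.1.** *For every LP with a central starting point $(\mathbf x_0,\mathbf y_0,\mathbf s_0)$, Algorithm 6.1 solves $O(\delta^{-1}L^2)$ Newton systems. The vectors $\mathbf x^\circ$ and $\mathbf s^\circ$ are nonnegative and vanish outside a common set of at most $\delta n$ indices. At termination, $\mathbf x-\mathbf x^\circ$ and $(\mathbf y,\mathbf s)$ are feasible for*
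$$\min\{(\mathbf c+\mathbf s^\circ)^T\mathbf z:\ A\mathbf z=\mathbf b,\ \mathbf z\ge-\mathbf x^\circ\}$$
*and its dual, with duality gap at most $e^{-L}\mathbf x_0^T\mathbf s_0$.*

*Proof.* We have $\alpha\le\kappa_1/c^2$, so $c\alpha\le1/2$ and $\kappa_1\alpha\le1/4$. Let $\Psi(\mathbf u)=\sum_i\max\{u_i,\lambda\}$. We show that at the start of each iteration
$$\mathbf x,\mathbf s>\mathbf 0,\qquad \mathbf u\ge\mathbf e,\qquad \Psi(\mathbf u)\le n/\tau.$$
This holds initially, since $\lambda\le1/\tau$. It implies $\|\mathbf q\|^2\le c^2\alpha^2n/\tau$.

Since $(v_i+dx_i)+(v_i+ds_i)=2v_i+q_i>0$, at least one of $x_i,s_i$ is positive after step 1. Thus step 3 is well defined, only increases variables, and restores the first two conditions. It does not change $\Psi$.

The function $f(u)=u-r\alpha(u-1)$ is increasing, and it satisfies $f(\lambda)\ge(1-\kappa_1\alpha)\lambda$ and $u_i+v_iq_i\le f(u_i)$. By (2.3),
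$$\Psi(\tilde{\mathbf u})\le\frac{(1-r\alpha)\Psi(\mathbf u)+r\alpha n+\|\mathbf q\|^2/4}{1-\kappa_1\alpha}\le\frac n\tau\cdot\frac{1-2\kappa_1\alpha+c^2\alpha^2/4}{1-\kappa_1\alpha}\le\frac n\tau.$$
This proves the third condition. At termination, it gives $\mathbf x^T\mathbf s\le n\nu/\tau\le e^{-L}\mathbf x_0^T\mathbf s_0$.

The deficit $\Phi$ of Lemma 3.1 is initially zero. Steps 1 and 2 increase it by at most $c^2\alpha^2n/(2\tau)$, while each reset decreases it by more than $\kappa_1/c$. There are at most $2L/(\kappa_1\alpha)=O(\delta^{-1}L^2)$ iterations. The number of resets is therefore at most $c^3\alpha nL/(\kappa_1^2\tau)=\delta n$.

Finally, (2.1) preserves the equations $A(\mathbf x-\mathbf x^\circ)=\mathbf b$ and $A^T\mathbf y+\mathbf s=\mathbf c+\mathbf s^\circ$. The duality gap of the shifted pair is $\mathbf x^T\mathbf s$. ∎

The theorem bounds the number of shifts and not their size. Its output need not be feasible or nearly optimal for the original LP.

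## 7. Conclusion.

We examined two self-centering phenomena observed by E.-Nagy and Varga, for LPs with a central starting point. Under the theoretical step-length, the worst-case number of coordinates of $\mathbf v$ below $1$ is $\Theta(\sqrt n)$ for every admissible function. Under the greedy step-length and the assumptions of Theorem 4.5, the worst case of $\|\mathbf v\|_\infty$ changes from a constant to order $\sqrt n$ at an explicit value of $\tau$. For the classical Newton direction this value is $1/4$, with or without the splitting of Ai and Zhang.

Several questions remain open. We do not know the exact thresholds for $\sqrt t$ and $t-\sqrt t$, or the growth rate of $V(n)$ at $\tau=\tau^*$. The experiments of [9] use a self-dual embedding, and we have not shown that our counterexamples can be given that form. It would also be useful to identify problem classes for which the shifts of Algorithm 6.1 can be removed cheaply.

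## References

[1] P. Abdalla, R. Vershynin, and G. Zou, *Feasibility correction in linear programs*, arXiv:2609.36192, 2026.

[2] W. Ai and S. Zhang, *An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP*, SIAM J. Optim., 16 (2005), pp. 400–417.

[3] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[4] M. Colombo and J. Gondzio, *Further development of multiple centrality correctors for interior point methods*, Comput. Optim. Appl., 41 (2008), pp. 277–305.

[5] Zs. Darvay, *New interior point algorithms in linear programming*, Adv. Model. Optim., 5 (2003), pp. 51–92.

[6] Zs. Darvay, I. M. Papp, and P. R. Takács, *Complexity analysis of a full-Newton step interior-point method for linear optimization*, Period. Math. Hung., 73 (2016), pp. 27–42.

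[7] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program., 113 (2008), pp. 1–14.

[8] M. E.-Nagy and A. Varga, *A new Ai–Zhang type interior point algorithm for sufficient linear complementarity problems*, J. Optim. Theory Appl., (2022), https://doi.org/10.1007/s10957-022-02121-z.

[9] M. E.-Nagy and A. Varga, *A long-step interior point framework and a related function class for linear optimization*, Corvinus Economics Working Papers, 01/2024.

[10] J. Gondzio, *Convergence analysis of an inexact feasible interior point method for convex quadratic programming*, SIAM J. Optim., 23 (2013), pp. 1510–1527.

[11] S. J. Hammarling, *Numerical solution of the stable, non-negative definite Lyapunov equation*, IMA J. Numer. Anal., 2 (1982), pp. 303–323.

[12] S. Jiang, R. Kyng, and G. Zöcklein, *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

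[13] M. Kojima, S. Mizuno, and A. Yoshise, *A primal-dual interior point algorithm for linear programming*, in Progress in Mathematical Programming, Springer, 1989, pp. 29–47.

[14] A. Mądry, *Navigating central path with electrical flows: from flows to matchings, and back*, in Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 253–262.

[15] R. D. C. Monteiro and S. J. Wright, *Local convergence of interior-point algorithms for degenerate monotone LCP*, Comput. Optim. Appl., 3 (1994), pp. 131–155.

[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[17] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.
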